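# Dynamic quantized consensus under DoS attacks: The Mahler measure as the tight zooming-out factor for single-input agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quantized consensus controller of Feng, Ran, Ishii and Xu for unstable, controllable and observable single-input agents on undirected graphs. We ask how small the zooming-out factor can be if one finite quantizer must avoid overflow under every Denial-of-Service (DoS) attack. The answer is governed by the Mahler measure $M(A)$, the product of the moduli of the unstable eigenvalues. On every graph satisfying the usual consensusability condition, each factor above $M(A)$ works with a suitable gain. No factor below $M(A)/\sqrt{\mathrm en}$ works, where $n$ is the order of the agents. If $A$ has no eigenvalue inside the unit circle, the threshold is exact in the worst case over graphs: each factor below $M(A)$ fails on some consensusable graph, however the controller is tuned. For such agents we also determine the DoS level tolerated by each overflow-free design. The best level is at least $1/n$ of that of a scalar agent with the same Mahler measure, and the constant $1/n$ is sharp.

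## I. Introduction

Agents that communicate over a digital network can reach exact consensus with finitely many quantization levels if their quantizers zoom in as the disagreement decays [2], [3]. Under DoS attacks [4], unstable agents drift apart, and the quantizers must also zoom out. A small zooming-out factor risks overflow, while a large one reduces the amount of DoS that can be tolerated.

For centralized systems, this trade-off is studied in [5], [6]. For linear multi-agent systems, [7] computes a zooming-out factor from the maximum number of consecutive losses. In [8], zooming out is replaced by holding, for agents that cancel their dynamics by local feedback.

The closest work is [1], where the inputs are set to zero during DoS. This permits factors close to the spectral radius $\rho(A)$, at two costs for non-scalar agents. The DoS frequency must satisfy an additional constraint, and the quantizer range contains a term $(C_AC_J)^\eta$ that is exponential in the attacker's chattering bound $\eta$. The designer therefore needs to know $\eta$, although for scalar agents no such knowledge is needed at the factor $\rho(A)$.

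This leads to our question: *what is the smallest zooming-out factor for which the quantizer can be chosen without knowing the attacker?* We answer it for the controller of [1] and single-input agents.

a) On every graph satisfying the consensusability condition of [3], the smallest factor lies between $M(A)/\sqrt{\mathrm en}$ and $M(A)$. The upper bound comes with an explicit range that contains no DoS parameter, and it needs no additional frequency constraint.

b) If $A$ has no eigenvalue inside the unit circle, the supremum of the smallest factor over these graphs is exactly $M(A)$. For each lower factor, exponential dependence on $\eta$ is unavoidable on some graph.

c) For the same agents and overflow-free designs, the sufficient DoS bound of [1], [7] is also necessary, apart from the case of equality. We bound its best value from both sides.

The Mahler measure is known to govern the coarsest stabilizing quantizer [9], the critical probability of random losses [10], and consensusability [3]. Our upper bound combines the Riccati gain of [3] with the idea in [5] of removing a frequency constraint by a change of norm. The main work is in the lower bounds, whereas the overflow conditions in [1], [5], [7] are only sufficient. Our lower bounds hold for the actual quantizer and for every initial scaling.

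Section II gives the framework and Section III the results. Section IV contains examples, and Section V concludes the paper.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $2$- and $\infty$-norms. A vector norm and its induced matrix norm share one symbol. If $A$ has eigenvalues $\mu_1,\dots,\mu_n$, then $M(A):=\prod_j\max\{1,|\mu_j|\}$. Euler's number is $\mathrm e$.

## II. Framework

**Communication graph.** The graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\geq0$, and it is undirected and connected. Its Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let

$$\varepsilon:=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.$$

The consensusability condition of [3] is $\varepsilon M(A)<1$.

### A. System description

The agents have sampling period $\Delta$ and dynamics

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$

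with $x_i(k)\in\mathbb R^n$ and $u_i(k)\in\mathbb R$. Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $\rho(A)>1$. The initial states are arbitrary subject to $\|x_i(0)\|_\infty\le C_{x_0}$, where $C_{x_0}>0$. Let $\delta_i:=x_i-\frac1N\sum_jx_j$. Consensus means $\delta_i(k)\to0$ for all $i$. Omitting the agent index denotes the stacked vector.

**Uniform quantizer.** The quantizer $Q_R$ rounds each entry to the nearest point of $\{0,\pm2\sigma,\dots,\pm2R\sigma\}$, with ties resolved away from zero. Here $\sigma>0$ and $R\in\mathbb Z_{\ge1}$. It overflows if an entry exceeds $(2R+1)\sigma$ in modulus. Otherwise the error in each entry is at most $\sigma$.

### B. Time-constrained DoS

A DoS signal is a union of intervals and pulses during which all links fail. Let $n(\tau,t)$ be the number of attacks starting in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the time under attack in $[\tau,t]$. The statements on consensus use the model of [4].

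**Assumption 1** (Frequency). For some $\eta\ge0$ and $\tau_D>0$, one has $n(\tau,t)\le\eta+(t-\tau)/\tau_D$ for all $t\ge\tau$.

**Assumption 2** (Duration). For some $\kappa\ge0$ and $T>1$, one has $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ for all $t\ge\tau$.

The *loss pattern* $\mathcal D\subseteq\mathbb Z_{\ge1}$ is the set of attacked steps, and $T_U(k):=|\mathcal D\cap[1,k]|$. By [1, Lemma 1], if $1/T+\Delta/\tau_D<1$, then

$$T_U(k)\le(1/T+\Delta/\tau_D)k+\eta+\kappa/\Delta.\tag{2}$$

## III. Main results

### A. Control architecture

We recall the controller of [1]. Agent $i$ runs an observer and transmits $Q_R(\zeta_i(k))$, where

$$\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)+F(y_i(k)-C\hat x_i(k)),\qquad \zeta_i(k)=\frac{\hat x_i(k)-A\tilde x_i(k-1)}{\theta(k-1)}.$$

For $k\notin\mathcal D$, the decoded state, the input and the scaling are

$$\begin{aligned}\tilde x_i(k)&=A\tilde x_i(k-1)+\theta(k-1)Q_R(\zeta_i(k)),\\ u_i(k)&=K\sum_ja_{ij}(\tilde x_j(k)-\tilde x_i(k)),\qquad\theta(k)=\gamma_1\theta(k-1).\end{aligned}\tag{3}$$

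For $k\in\mathcal D$, they are

$$\tilde x_i(k)=A\tilde x_i(k-1),\qquad u_i(k)=0,\qquad\theta(k)=\gamma_2\theta(k-1).\tag{4}$$

Initially $\hat x_i(0)=\tilde x_i(0)=0$, $u_i(0)=0$ and $\theta(0)=\theta_0>0$.

Let $J_i:=A-\lambda_iBK$ and $J:=\operatorname{diag}(J_2,\dots,J_N)$. A *design* is a choice of $(K,F,\gamma_1,\gamma_2,\theta_0,\sigma)$ with

$$\max\{\rho(J),\rho(A-FC)\}<\gamma_1<1\le\gamma_2.\tag{5}$$

This includes all the choices made in [1].

**Definition 1.** A design is *safe* if some finite $R$ prevents overflow for all initial states and all loss patterns. The *tight zooming-out factor* $\Gamma(\mathcal G)$ is the infimum of $\gamma_2$ over the safe designs on $\mathcal G$.

For a given design, let $R(\eta)$ be the least $R$ that prevents overflow for all initial states and all patterns with at most $\eta$ losses. The design is safe if and only if $R(\eta)$ is bounded. A signal consisting of $\eta$ pulses satisfies Assumptions 1 and 2 for all $\tau_D$, $T$ and $\kappa$. Hence lower bounds on $R(\eta)$ apply even to attackers of arbitrarily low average frequency and duration.

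### B. Dynamics of the multi-agent systems

We analyze the trajectories generated with $R=\infty$. A finite $R$ avoids overflow exactly when $\|\zeta(k)\|_\infty\le(2R+1)\sigma$ along such a trajectory, and it then generates the same trajectory.

Let $A_N:=I_N\otimes A$ and $L:=L_{\mathcal G}\otimes BK$. For $k\ge1$, define

$$\alpha(k):=\frac{\delta(k)}{\theta(k-1)},\quad\xi(k):=\frac{x(k)-\tilde x(k)}{\theta(k-1)},\quad\psi(k):=\frac{x(k)-A_N\tilde x(k-1)}{\theta(k-1)}.$$

Scaling by $\theta(k-1)$ reduces the four cases of [1] to two. From (1), (3) and (4),

$$\begin{aligned}k\notin\mathcal D:\quad&\gamma_1\alpha(k+1)=(A_N-L)\alpha(k)+L\xi(k),\\&\gamma_1\psi(k+1)=(A_N+L)\xi(k)-L\alpha(k),\\ k\in\mathcal D:\quad&\gamma_2\alpha(k+1)=A_N\alpha(k),\quad\gamma_2\psi(k+1)=A_N\psi(k).\end{aligned}\tag{6}$$

The observer error of agent $i$ is $(A-FC)^kx_i(0)$. With $C_1:=\frac{C_{x_0}}{\theta_0}\sup_{k\ge1}\gamma_1^{1-k}\|(A-FC)^k\|_\infty$, we therefore have

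$$\|\zeta(k)-\psi(k)\|_\infty\le C_1\ \text{ for all }k,\qquad\|\xi(k)\|_\infty\le\sigma+C_1\ \text{ for }k\notin\mathcal D.\tag{7}$$

### C. A quantizer that is independent of the attack

**Lemma 1.** Suppose that a norm $|\cdot|$ on $\mathbb R^n$, with $\|v\|\le|v|\le c_0\|v\|$, satisfies $|A|\le\gamma_2$ and $|J_i|\le\beta<\gamma_1$ for $i\ge2$. Let $C_0:=\|A\|C_{x_0}/\theta_0$ and

$$C_2:=c_0\max\Big\{C_0,\frac{\|L\|(\sigma+C_1)}{\gamma_1-\beta}\Big\},\qquad C_3:=c_0\max\Big\{C_0,\frac{\|A_N+L\|(\sigma+C_1)+\|L\|C_2}{\gamma_1}\Big\}.$$

Then, for every loss pattern, $\|\alpha(k)\|\le C_2\sqrt{Nn}$, and there is no overflow if

$$(2R+1)\sigma\ge C_1+C_3\sqrt{Nn}.\tag{8}$$

*Proof.* Let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors of $L_{\mathcal G}$, and put $\|v\|_*^2:=\sum_i|(\phi_i^T\otimes I_n)v|^2$. Then $\|v\|\le\|v\|_*\le c_0\|v\|$ and $\|A_N\|_*\le\gamma_2$. By (6), a loss increases neither $\|\alpha\|_*$ nor $\|\psi\|_*$.

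Both norms are at most $c_0C_0\sqrt{Nn}$ at $k=1$. Since $\alpha$ has no component along $\phi_1$, a successful step gives

$$\gamma_1\|\alpha(k+1)\|_*\le\beta\|\alpha(k)\|_*+c_0\|L\|(\sigma+C_1)\sqrt{Nn}.$$

Induction yields $\|\alpha(k)\|_*\le C_2\sqrt{Nn}$. Then (6) yields $\|\psi(k)\|_*\le C_3\sqrt{Nn}$, and (7) completes the proof. ∎

**Theorem 1.** Let $\gamma_1\in(0,1)$ and $\gamma_2$ satisfy

$$\varepsilon M(A/\gamma_1)<1,\qquad\gamma_2>\gamma_1M(A/\gamma_1).\tag{9}$$

Then there is a gain $K$ for which Lemma 1 applies. The resulting design is safe for all $\theta_0$, $\sigma$ and $F$ with $\rho(A-FC)<\gamma_1$. With the range (8), it achieves consensus under Assumptions 1 and 2 whenever

$$\frac1T+\frac\Delta{\tau_D}<p(\gamma_1,\gamma_2):=\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1}.\tag{10}$$

In particular, $\Gamma(\mathcal G)\le M(A)$ if $\varepsilon M(A)<1$.

*Proof.* Let $t:=\max\{\varepsilon,\gamma_1/\gamma_2\}$. By (9), there is $\beta\in(0,\gamma_1)$ such that $\bar A:=A/\beta$ satisfies $tM(\bar A)<1$. For $q>0$, let $P\succ0$ be the stabilizing solution of

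$$P=\bar A^TP\bar A-\frac{\bar A^TPBB^TP\bar A}{1+B^TPB}+qI.$$

The return difference identity states that, for $|z|=1$,

$$(1+B^TPB)|\chi(z)|^2=|\det(zI-\bar A)|^2+q\|\operatorname{adj}(zI-\bar A)B\|^2,$$

where $\chi$ is the monic, Schur stable closed-loop polynomial. Average the logarithm over the circle. Jensen's formula and monotone convergence give $1+B^TPB\to M(\bar A)^2$ as $q\downarrow0$. Fix $q$ with $t^2(1+B^TPB)\le1$.

Let $|v|^2:=v^TPv$, and let $\Pi:=BB^TP/(B^TPB)$ be the projection onto the span of $B$ that is orthogonal for this norm. The Riccati equation implies

$$|(I-\Pi)Av|^2+t^2|\Pi Av|^2\le\beta^2|v|^2.\tag{11}$$

Take $K:=\frac2{\lambda_2+\lambda_N}\frac{B^TPA}{B^TPB}$. Then $J_i=(I-\Pi)A+t_i\Pi A$ with $|t_i|\le\varepsilon\le t$, so (11) gives $|J_i|\le\beta$. Since $t<1$, the same inequality gives $|A|\le\beta/t<\gamma_2$. Thus Lemma 1 applies to a multiple of this norm.

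By (2) and (10), $\theta(k)\to0$, and hence $\delta(k)=\theta(k-1)\alpha(k)\to0$. The last claim follows by letting $\gamma_1\uparrow1$ in (9). ∎

### D. A lower bound on every graph

Let $d\ge1$ be the number of eigenvalues of $A$ with modulus above $\gamma_1$. Choose $U\in\mathbb R^{d\times n}$ of full row rank with $UA=A_uU$, where $A_u$ has these eigenvalues.

**Lemma 2.** For each design there is a constant $C_4$ such that $\|U\alpha_i(k)\|\le C_4R(T_U(k-1))$ for all $i$, $k$, initial states and loss patterns.

*Proof.* The vector $\alpha(k)$ depends only on the losses before $k$, so we may assume that there are no others. Then $\alpha(j)$ is bounded in $j$, by (5)–(7). For $j\ge k$, put $v_i(j):=Bu_i(j)/\theta(j-1)$. One has

$$v_i(j)=\gamma_1\psi_i(j+1)-A\xi_i(j),\qquad\gamma_1\alpha_i(j+1)=A\alpha_i(j)+v_i(j).$$

By (7) and the first identity, $\|v_i(j)\|$ is at most a constant times $R(T_U(k-1))$. Solving the second identity backward gives

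$$U\alpha_i(k)=-\sum_{m\ge0}\gamma_1^mA_u^{-m-1}Uv_i(k+m).$$

The claim follows from $\rho(\gamma_1A_u^{-1})<1$. ∎

The next lemma is a variant of Schäffer's determinant inequality [11], and it uses the same approach through John's ellipsoid.

**Lemma 3.** Let $|\cdot|$ be a norm on $\mathbb R^d$. Suppose that $|Sv|\le\gamma_2|v|$ for all $v$, and $|Sv|\le\gamma_1|v|$ for all $v$ in a subspace $Y$ of dimension $d-1$. Then $|\det S|\le\sqrt{\mathrm ed}\,\gamma_2\gamma_1^{d-1}$.

*Proof.* The case $d=1$ is clear. By John's theorem [12], after a linear change of coordinates we have $|v|\le\|v\|$, and there are vectors $z_j$ and weights $c_j>0$ with

$$|z_j^Tv|\le|v|\ \text{ for all }v,\qquad\sum_jc_jz_jz_j^T=I,\qquad\sum_jc_j=d.$$

Let $v_1,\dots,v_d$ be an orthonormal basis whose first $d-1$ vectors span $Y$. Then

$$\sum_{l<d}\|Sv_l\|^2=\sum_jc_j\max_{v\in Y,\,\|v\|=1}(z_j^TSv)^2\le d\gamma_1^2.$$

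Similarly, $\|Sv_d\|^2\le d\gamma_2^2$. The Hadamard and arithmetic–geometric mean inequalities give

$$|\det S|\le\Big(\frac d{d-1}\Big)^{(d-1)/2}\gamma_1^{d-1}\sqrt d\,\gamma_2\le\sqrt{\mathrm ed}\,\gamma_2\gamma_1^{d-1}.\qquad∎$$

**Theorem 2.** On every graph, every safe design satisfies $\gamma_2\ge\rho(A)$ and

$$\gamma_2\ge\frac{\gamma_1M(A/\gamma_1)}{\sqrt{\mathrm en}}\ge\frac{M(A)}{\sqrt{\mathrm en}}.\tag{12}$$

If $A^n$ is a multiple of the identity, (12) holds with $\sqrt{\mathrm en}$ replaced by $1$.

*Proof.* Let $X$ be the set of all values of $U\alpha_1(k)$, over all times, initial states and patterns. It is bounded by Lemma 2. Taking $k=1$ shows that it contains a neighborhood of $0$. Hence $|v|:=\sup_{x\in X}|v^Tx|$ is a norm.

Let $x\in X$. Continuing its pattern with a loss shows that $A_ux/\gamma_2\in X$. Continuing with a success shows that $(A_ux+UBu)/\gamma_1\in X$ for some $u\in\mathbb R$. Therefore

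$$|A_u^Tv|\le\gamma_2|v|\ \text{ for all }v,\qquad|A_u^Tv|\le\gamma_1|v|\ \text{ if }v^TUB=0.\tag{13}$$

The first inequality gives $\gamma_2\ge\rho(A)$. Since $|\det A_u|=\gamma_1^dM(A/\gamma_1)$, Lemma 3 gives (12).

If $A^n=aI$, take $U=I$ and choose $v\ne0$ orthogonal to $B,AB,\dots,A^{n-2}B$. Then (13) gives $|a||v|=|(A^T)^nv|\le\gamma_2\gamma_1^{n-1}|v|$, which is the last claim. ∎

**Remark 1.** The order $\sqrt n$ in (12) cannot be improved. Let $(A,B)$ be in controllable companion form, with all coefficients of the characteristic polynomial equal to $\pm1$. On a complete graph with equal weights, choose $K$ so that every $J_i$ is the nilpotent shift. The norm $\sum_j\beta^{-j}|v_j|$ gives $|J_i|\le\beta$ and $|A|\le\beta+\beta^{1-n}$. Letting $\beta\uparrow1$ in Lemma 1 yields $\Gamma(\mathcal G)\le2$. For the Rudin–Shapiro polynomials, however, $M(A)\sim\sqrt{2n/\mathrm e}$ [13]. The constant in Schäffer's own inequality is asymptotically sharp [14].

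### E. The Mahler measure is tight

The rest of Section III uses the hypothesis under which the condition of [3] is also necessary.

**Assumption 3.** No eigenvalue of $A$ lies inside the unit circle.

Write $M:=M(A)=|\det A|$. As in [3], the identity $\det J_i=(1-\lambda_iKA^{-1}B)\det A$ implies that every design satisfies

$$\gamma_1^n>\rho(J)^n\ge M\max_{i\in\{2,N\}}|1-\lambda_iKA^{-1}B|\ge\varepsilon M.\tag{14}$$

Thus designs exist exactly on the graphs with $\varepsilon M<1$.

Near the limit $\varepsilon M=1$, a single well-timed loss amplifies the linear closed loop by almost $M$. This alone does not prove overflow. The designer may take $\theta_0$ so large that the scaled disagreement starts below the quantization error, where the linear model says nothing. We therefore use a layered graph in which bounded errors cannot keep the disagreement small. The mechanism is related to string instability [15].

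**Theorem 3.** Let Assumption 3 hold. There are graphs $\mathcal G_\nu$ with $\varepsilon M<1$ and $\varepsilon\to1/M$ as $\nu\to\infty$ that have the following property. For each $g\in(1,M)$ and all sufficiently large $\nu$, every design on $\mathcal G_\nu$ with $\gamma_2<g$ satisfies

$$R(\eta)\ge(g/\gamma_2)^\eta\quad\text{for infinitely many }\eta.\tag{15}$$

Consequently $\Gamma(\mathcal G_\nu)\to M$, and

$$\sup_{\mathcal G:\ \varepsilon M<1}\Gamma(\mathcal G)=M(A).$$

*Proof.* **a) The graphs.** Let $h:=(M+1)/(M-1)$ and $\Lambda_\nu:=h(1-\nu^{-1/2})^2$, where $\nu$ is a large integer. The graph has layers $l=0,\dots,\nu$ of sizes $N_l=\nu^{\nu-l}$. Join each node of layer $l\geq1$ to each node of layer $l-1$ with weight $1/N_{l-1}$. A node then has total weight $1$ to the preceding layer and $1/\nu$ to the next one. Also join any two nodes of layer $0$ with weight $(\Lambda_\nu-1/\nu)/N_0$.

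A zero-sum vector supported on one layer is a Laplacian eigenvector. Its eigenvalue is $\Lambda_\nu$ for layer $0$ and $1+1/\nu$ for layers $1,\dots,\nu-1$. For vectors that are constant on layers, the Laplacian acts on the differences between consecutive layers by the tridiagonal Toeplitz matrix with entries $-1$, $1+1/\nu$, $-1/\nu$. Its eigenvalues are

$$1+\frac1\nu-\frac2{\sqrt\nu}\cos\frac{j\pi}{\nu+1},\qquad j=1,\dots,\nu.$$

Hence $(1-\nu^{-1/2})^2<\lambda_2\to1$ and, for large $\nu$, $\lambda_N=\Lambda_\nu\to h$. In particular $\lambda_N/\lambda_2<h$, which is equivalent to $\varepsilon M<1$.

Suppose that for infinitely many $\nu$, some design on $\mathcal G_\nu$ has $\gamma_2<g$ and violates (15). We suppress the index $\nu$ on its parameters. Then $R(\eta)(\gamma_2/g)^\eta$ is bounded in $\eta$. Put

$$\vartheta(k):=\theta(k)(g/\gamma_2)^{T_U(k)}\ge\theta(k).$$

By Lemma 2 with $U=I$, the ratio $\delta(k)/\vartheta(k-1)$ is bounded over all times, initial states and patterns. The bound may depend on $\nu$. We derive a contradiction.

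**b) The limiting gain.** The characteristic polynomial of the stable matrix $J_2$ has bounded coefficients. By controllability, the gains $K$ are bounded, so $K\to K_*$ along a subsequence.

By (14), $\gamma_1\to1$, and $t:=K_*A^{-1}B$ satisfies $|1-t|\le1/M$ and $|1-ht|\le1/M$. This forces $t=1-1/M$, so

$$\det(A-BK_*)=\frac{\det A}M=-\det(A-hBK_*).$$

Both matrices have spectral radius at most $1$ and determinant of modulus $1$. All their eigenvalues therefore lie on the unit circle.

Let $\chi_1$ and $\chi_h$ be their characteristic polynomials. A real monic polynomial $\chi$ of degree $n$ with all roots on the unit circle satisfies $z^n\overline{\chi(z)}=\chi(0)\chi(z)$ on that circle. Since $\chi_h(0)=-\chi_1(0)$, the ratio $\chi_h/\chi_1$ is purely imaginary there. This ratio equals $1+(h-1)\Phi(z)$, where

$$\Phi(z):=K_*(zI-A+BK_*)^{-1}B.$$

Thus $\Phi$ is nonconstant, $\Phi(\infty)=0$, and away from its poles

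$$\operatorname{Re}\Phi(z)=-\frac1{h-1}\qquad\text{for }|z|=1.\tag{16}$$

Let $\Omega:=\{z:|z|>1,\ |\Phi(z)|>1\}$, which is a bounded open set. We claim that *$\Phi$ is unbounded on each component $\Omega'$ of $\Omega$.* Otherwise $\Phi(\Omega')$ is a bounded open set outside the closed unit disc. Its boundary is contained in $\Phi(\partial\Omega')$, hence in the union of the unit circle and the vertical line (16). Take a nonreal point of $\Phi(\Omega')$ off that line. The vertical ray from this point away from the real axis meets neither the circle nor the line. It therefore stays in $\Phi(\Omega')$, contradicting boundedness.

**c) Losses can amplify every direction.** Let $O$ be the matrix with rows $K,KA,\dots,KA^{n-1}$. Put $b:=OB$ and $c:=[1\ 0\ \cdots\ 0]$. Then $K=cO$ and $OA=A_cO$, where $A_c$ is the companion matrix of $A$, and $(A_c,c)$ is observable.

Write $O_*$ and $b_*$ for the limits, and let $J_*:=A_c-b_*c$. Since $cA_c^jb_*=K_*A^jB$ for all $j$, the matrix $J_*$ has characteristic polynomial $\chi_1$, and $c(zI-J_*)^{-1}b_*=\Phi(z)$. In particular, $b_*\ne0$.

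We claim that *every nonzero vector has an unbounded orbit under the finite products of $J_*$ and $A_c/g$.* As is standard for matrix semigroups [16], the vectors with bounded orbit form a subspace $\mathcal S$ that is invariant under both matrices. It is then invariant under $b_*c$ as well.

Suppose that $\mathcal S\ne\{0\}$. Observability gives $c\mathcal S\ne\{0\}$, so $b_*\in\mathcal S$. On $\mathcal S$, the matrix $J_*$ is power bounded and has eigenvalues of modulus $1$. It is therefore diagonalizable over $\mathbb C$ there, and its inverse on $\mathcal S$ is a limit of its positive powers. Moreover,

$$A_cJ_*^{-1}b_*=(1+cJ_*^{-1}b_*)b_*=\frac{\det A_c}{\det J_*}\,b_*=Mb_*.$$

So the closure of the orbit of $b_*$ contains $(M/g)^mb_*$ for every $m\geq1$. Since $g<M$, this contradicts $b_*\in\mathcal S$ and proves the claim.

By compactness of the unit sphere, there is a finite list of products such that each nonzero vector is lengthened by a factor greater than $4$ by one of them.

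**d) A bound that is uniform in $\nu$.** Fix $a\ne0$ in the invariant subspace of $A$ belonging to the eigenvalues of modulus above $1$. Scale it so that $\|A^{-j}a\|_\infty\le1/2$ for all $j\ge0$. Start the agents of layer $0$ at $\sigma\theta_0\gamma_1^{k_0-1}A^{-k_0}a$, and all other agents at $0$.

Choose $k_0$, depending on $\nu$, so large that this initial state is allowed and (7) holds for it with $\sigma/4$ in place of $C_1$. Consider all patterns with no loss before $k_0$. Induction gives $\|\zeta(k)\|_\infty\le3\sigma/4$ for $k\le k_0$, so all symbols and inputs vanish up to time $k_0$.

Agents in the same layer have identical trajectories. For an agent $i$ in layer $l$, and for $j\geq0$, put

$$s_l(j):=\frac{Ox_i(k_0+j)}{\sigma\vartheta(k_0+j-1)}.$$

Let $e_l:=s_l-s_{l-1}$ for $1\le l\le\nu$, and $e_0=e_{\nu+1}:=0$. At a loss, $e_l(j+1)=A_ce_l(j)/g$. At a success,

$$\gamma_1e_l(j+1)=\big(A_c-(1+\tfrac1\nu)bc\big)e_l(j)+b\big(ce_{l-1}(j)+\tfrac1\nu ce_{l+1}(j)+w_l(j)\big).\tag{17}$$

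Here $w_l$ collects the coding and observer errors. It is bounded independently of $\nu$, $l$, $j$ and the pattern, because $K$ is bounded, $\|\xi\|_\infty\le2\sigma$ at successes, and $\theta\le\vartheta$.

Let $V_l$ be the supremum of $\|e_l(j)\|$ over $j\ge0$ and over these patterns. It is finite by a). For large $\nu$, the finite list in c) still gives a factor greater than $3$ when $J_*$ is replaced by $(A_c-(1+\frac1\nu)bc)/\gamma_1$.

Any pattern can be continued from time $k_0+j$ by the sequence of losses and successes in this list that lengthens $e_l(j)$. These sequences have bounded length. Taking suprema gives

$$V_l\ge3V_l-2C_5(V_{l-1}+V_{l+1}/\nu+1),$$

with $C_5\ge1$ independent of $\nu$ and $l$. Hence $V_l\le C_5(V_{l-1}+V_{l+1}/\nu+1)$. For $\nu\ge8C_5^2$, downward induction from $V_{\nu+1}=0$ yields $V_l\le4C_5(V_{l-1}+1)$. Since $V_0=0$,

$$V_l\le C_6^{\,l},\qquad C_6:=4C_5+1.\tag{18}$$

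**e) Passage to an infinite chain.** Now take the pattern without losses. By (18), a diagonal subsequence makes every $e_l(j)$ and $w_l(j)$ converge as $\nu\to\infty$. We use the same symbols for the limits. They satisfy $\|e_l(j)\|\le C_6^{\,l}$ and

$$e_l(j+1)=J_*e_l(j)+b_*(ce_{l-1}(j)+w_l(j)),\qquad e_l(0)=0\qquad(l\ge2).\tag{19}$$

The input of layer $0$ carries the factor $1/\nu$, so $s_0(j)\to O_*A^ja$. Information advances by at most one layer per step, so $s_l(j)=0$ for $l\geq1$ and $j\le l$. Therefore

$$\sum_{l=1}^je_l(j)=-O_*A^ja\qquad(j\ge1).\tag{20}$$

The right-hand side grows exponentially. Indeed, $\ker O_*$ is invariant under $A$, and $A=A-BK_*$ on it, so it carries only eigenvalues of modulus $1$. Thus $O_*$ is injective on the subspace from which $a$ was chosen.

**f) The chain cannot produce this growth.** For $|z|>1$, let

$$E_l(z):=\sum_{j\geq0}e_l(j)z^{-j},\qquad W_l(z):=\sum_{j\geq0}w_l(j)z^{-j},\qquad v_l:=cE_l.$$

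For $l\ge2$, (19) gives $E_l=(zI-J_*)^{-1}b_*(v_{l-1}+W_l)$. Hence

$$v_l=\Phi^{l-1}v_1+\sum_{m=2}^l\Phi^{l+1-m}W_m.\tag{21}$$

On $\Omega$, the functions $\Phi^{1-l}v_l$ converge locally uniformly to the holomorphic function $f:=v_1+\sum_{m\ge2}\Phi^{2-m}W_m$. By (18), $f$ vanishes wherever $|\Phi|>C_6$. By b), each component of $\Omega$ contains a nonempty open set of such points. So $f\equiv0$, which means that

$$v_l=-\sum_{m>l}\Phi^{l+1-m}W_m\qquad\text{on }\Omega.\tag{22}$$

Fix $r>1$ and consider the circle $|z|=r$, on which $v_1$ and all $W_m$ are uniformly bounded. Use (21) where $|\Phi|\le1+1/l$, and (22) where $|\Phi|>1+1/l$. In both cases $|v_l(z)|$ is at most a constant times $l$. Thus $\|E_l(z)\|\le C_rl$ on the circle, with $C_r$ independent of $l$.

Cauchy's estimate gives $\|e_l(j)\|\le C_rlr^j$. By (20), $\|O_*A^ja\|\le C_rj^2r^j$. Since $r>1$ is arbitrary, this contradicts the exponential growth found in e).

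This proves (15). It follows that $\Gamma(\mathcal G_\nu)\ge g$ for large $\nu$, and Theorem 1 supplies the upper bound $M$. ∎

**Remark 2.** One has $M(A)>\rho(A)$ as soon as two eigenvalues lie outside the unit circle, for example one unstable complex pair. For such agents under Assumption 3, the exponential dependence on $\eta$ in [1] cannot be removed by a sharper analysis. Both examples in [1] have only one unstable eigenvalue, so the two quantities coincide there.

### F. Tolerable DoS attacks

**Proposition 1.** Let Assumption 3 hold, and consider a safe design with an $R$ that prevents overflow.

1. If $1/T+\Delta/\tau_D<p(\gamma_1,\gamma_2)$, consensus is achieved under every DoS signal satisfying Assumptions 1 and 2.
2. If $1/T+\Delta/\tau_D>p(\gamma_1,\gamma_2)$, there is a periodic DoS signal, satisfying these assumptions for some $\eta$ and $\kappa$, under which consensus fails for almost every initial state.

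*Proof.* Item 1 follows from Lemma 2 and (2).

For item 2, take a period of $m$ steps. In each period, use one interval of length $\lfloor m/T\rfloor\Delta$ and pulses at $\lfloor m\Delta/\tau_D\rfloor-1$ other sampling instants, or at all remaining ones if there are fewer. For large $m$, the fraction of losses exceeds $p(\gamma_1,\gamma_2)$. Then $\theta(jm)=\theta_0\omega^j$ with $\omega>1$.

Let $\mathbf u_j$ and $\mathbf q_j$ stack the inputs and received symbols at times $jm+1,\dots,jm+m$. By (3) and (4), there are constant matrices $D_1,D_2,D_3$ with

$$\tilde x(jm+m)=A_N^m\tilde x(jm)+\omega^jD_1\mathbf q_j,\qquad\mathbf u_j=D_2\tilde x(jm)+\omega^jD_3\mathbf q_j.$$

Let $\sum_lc_lz^l$ be the characteristic polynomial of $A^m$. The Cayley–Hamilton theorem gives $\sum_lc_l\mathbf u_{j+l}=\omega^jf_j$, where $f_j$ is a fixed linear function of $\mathbf q_j,\dots,\mathbf q_{j+n}$. In particular, $f_j$ takes finitely many values.

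Suppose that consensus holds. Then $Bu_i(k)=\delta_i(k+1)-A\delta_i(k)\to0$, so $f_j=0$ for large $j$. Thus $\mathbf u_j$ tends to zero and eventually solves a linear recurrence whose roots have modulus at least $1$. It must vanish eventually. By Assumption 3, $\delta(k)$ then also vanishes eventually.

Since $A$ is invertible, $\delta(0)$ is determined by a finite string of symbols. Only countably many values of $\delta(0)$ therefore lead to consensus. ∎

By Proposition 1, the best resilience of safe designs is $p^*(\mathcal G):=\sup p(\gamma_1,\gamma_2)$, where the supremum is taken over these designs.

**Theorem 4.** Let Assumption 3 hold and let $\varepsilon M<1$. Put

$$p_0:=\frac1n\Big(1-\frac{\ln M}{\ln(1/\varepsilon)}\Big).$$

At $\varepsilon=0$, the formulas are read as limits.

1. One has $p^*\ge p_0$, with equality if $A^n$ is a multiple of the identity.
2. If $M\ge\sqrt{\mathrm en}$, then
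$$p^*\le\frac1n\cdot\frac{\ln(1/\varepsilon)-\ln M}{\ln(1/\varepsilon)-\ln\sqrt{\mathrm en}}\le\frac1n.$$
For such agents, $p^*=1/n$ on complete graphs with equal weights.
3. Along the graphs $\mathcal G_\nu$, one has $p^*/p_0\to1$.

*Proof.* Let $s:=-\ln\gamma_1$ and $s_0:=\frac1n\ln\frac1{\varepsilon M}$. Under Assumption 3, $M(A/\gamma_1)=M\mathrm e^{ns}$. For each $s\in(0,s_0)$, Theorem 1 gives safe designs with $p$ arbitrarily close to $s/(\ln M+ns)$. Letting $s\uparrow s_0$ yields $p^*\ge p_0$.

Conversely, every safe design has $s<s_0$ by (14). Theorem 2 gives

$$p\le\frac s{\ln(M/S_n)+ns}\qquad\text{provided that }M\ge S_n.$$

Here $S_n=\sqrt{\mathrm en}$ in general, and $S_n=1$ if $A^n$ is a multiple of the identity. The bound is nondecreasing in $s$. Evaluating it at $s_0$ completes items 1 and 2.

Finally, $p=s/(s+\ln\gamma_2)\le s_0/\ln\Gamma(\mathcal G)$, while $p_0=s_0/\ln(1/\varepsilon)$. Along $\mathcal G_\nu$, both $\Gamma$ and $1/\varepsilon$ tend to $M$. This proves item 3. ∎

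**Remark 3.** For $n=1$, $p_0$ is the scalar bound of [1, Proposition 1] at the best gain, where $\rho(J)=\varepsilon|A|$. Theorem 4 extends it to higher order, with $|A|$ replaced by $M$ and an additional factor $1/n$. The upper bounds concern safe designs only. A quantizer tailored to a known attacker may tolerate more.

## IV. Numerical example

Consider four agents on a star with unit weights, so that $\lambda_2=1$, $\lambda_4=4$ and $\varepsilon=0.6$. Let

$$A=\begin{bmatrix}0&1\\-1.44&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[1\ \ 0].$$

Here $\rho(A)=1.2$, $M=1.44$ and $A^2=-1.44I$. Theorems 1, 2 and 4 give $\Gamma(\mathcal G)=1.44$ and $p^*\approx0.143$.

Take $K=[-0.576\ \ 0]$ and a deadbeat observer. In the norm $|v|^2=0.864v_1^2+v_2^2$, one has $|J_i|=\sqrt{0.864}\approx0.930$ and $|A|=\sqrt{2.4}\approx1.549$. The choice $\gamma_1=0.94$, $\gamma_2=1.55$ is therefore safe. It achieves consensus whenever $1/T+\Delta/\tau_D\le0.123$.

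The rule $\gamma_2>\rho(A)$ would also allow $\gamma_2=1.25$. Suppose that the attacker then jams the odd steps. Every two steps, the first entry of $\delta_i$ is multiplied by $-1.44$, whereas $\theta$ is multiplied by $1.175$. By Lemma 2, $R(\eta)$ is at least a positive constant times $1.225^\eta$. The word length thus grows at a rate of at least $0.29$ bits per entry for each pulse.

The gap can be much larger, and it does not require $A^n$ to be a multiple of the identity. If $n=10$ and all eigenvalues have modulus $1.5$, then $M\approx57.67$. Theorem 2 gives $\Gamma(\mathcal G)>11$ on every graph, although $\rho(A)=1.5$.

## V. Conclusions and future research

For the controller of [1] and single-input agents, we have located the smallest zooming-out factor that permits an attack-independent quantizer. On each graph with $\varepsilon M(A)<1$, it is within a factor $\sqrt{\mathrm en}$ of the Mahler measure. For agents with no eigenvalue inside the unit circle, its worst-case value over these graphs is exactly the Mahler measure.

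The graphs in Theorem 3 are very large, and we do not know whether graphs of bounded size suffice for every $A$. The exact factor also remains open for agents with stable modes or several inputs, and for controllers that apply nonzero inputs during DoS.
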